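# Regret Minimization with Few Commitments in Partially Observable Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many times a learning agent must redesign its linear controller to attain low regret in an unknown, stable, partially observable linear quadratic system. For systems of order $n$ and bounded gain, the answer is exactly $\lceil n/2\rceil$. With that many commitments, the minimax regret over $T$ steps is $\tilde\Theta(\sqrt T)$. With any smaller positive number, it is $\tilde\Theta(\sqrt T+\min\{\tau,T\})$, where $\tau$ bounds the slowest time constant. Without such a bound, every explore-then-commit algorithm has nearly linear worst-case regret, already at order three.

## 1 Introduction

A common way to control an unknown system is to run an experiment, fit a model, and install the resulting controller permanently. Lale, Azizzadenesheli, Hassibi and Anandkumar (2020a) studied this procedure for Linear–Quadratic–Gaussian (LQG) control. They state a regret bound of $\tilde O(T^{2/3})$ for their algorithm ExpCommit. The bound applies after a burn-in period that grows as the poles approach the unit circle or the smallest Hankel singular value approaches zero. Later work lowered the exponent to $1/2$, again with constants that depend on decay rates.

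We determine how far this design can be improved uniformly over systems. The obstacle comes from partial observation. A lightly damped mode can be invisible in the outputs during the experiment and still destabilize the installed controller much later. The agent must then commit again, and a slower mode may still be hidden.

**Contributions:** We find the minimax regret, up to logarithmic factors, for every fixed order $n$, every number $s\ge1$ of commitments, and every bound $\tau$ on $1/(1-\rho(A))$.

- For $s<\lceil n/2\rceil$, the regret is at least of order $\min\{\tau,T\}/\log^sT$ whenever this quantity is well above $\sqrt T\log T$. The agent may randomize, choose its commitment times from the data, and use time-varying linear controllers of any order. One commitment already achieves $\tilde O(\sqrt T+\min\{\tau,T\})$.
- For $s\ge\lceil n/2\rceil$, an algorithm called NotchCommit achieves $\tilde O(\sqrt T)$, with constants polynomial in the dimensions and the gain.

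For $n\ge3$, explore-then-commit can therefore guarantee $\tilde O(T^{2/3})$ exactly when $\tau=\tilde O(T^{2/3})$, and $\tilde O(\sqrt T)$ exactly when $\tau=\tilde O(\sqrt T)$. Further commitments gain at most logarithmic factors until their number reaches $\lceil n/2\rceil$. At that point the dependence on $\tau$ disappears.

## 2 Preliminaries

A filter is written $X(q)=\sum_kX_kq^k$, where $q$ is the unit delay. Its parts with $k\ge0$ and $k<0$ are $X_+$ and $X_-$. It is causal if $X=X_+$. On the unit circle $\mathbb T$, $X^*$ is the adjoint and $\|X\|_\infty=\sup_q\|X(q)\|$. We set $\|X\|_2^2=\sum_k\|X_k\|_F^2$. The *Hankel rank* of $X$ is the rank of $(X_{i+j-1})_{i,j\ge1}$.

Signals vanish at negative times unless stated otherwise. We write $\|x\|_{[t]}^2=\sum_{0\le i<t}\|x_i\|^2$, so that $\|Xx\|_{[t]}\le\|X\|_\infty\|x\|_{[t]}$ for causal $X$.

The system $\Theta=(A,B,C)$ evolves as
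$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,\qquad x_0=0,$$
with $u_t\in\mathbb R^p$, $y_t\in\mathbb R^m$ and independent isotropic Gaussian noises. The cost is $c_t=y_t^\top Qy_t+u_t^\top Ru_t$, with $Q\succeq0$ nonzero and $R\succ0$. After rescaling, both noises are standard, $R=I$ and $\|Q\|=1$. With $J_*(\Theta)$ the optimal average cost and $T\ge10$,
$$\mathrm{REGRET}(T)=\sum_{t<T}\big(c_t-J_*(\Theta)\big).$$

Put $F=qC(I-qA)^{-1}$ and $G=FB$. Then
$$y=Gu+d,\qquad d=Fw+z.$$
The disturbance $d$ does not depend on the inputs. Its steady-state spectral density is $\Phi=I+FF^*$. For stable $A$, the optimal LQG controller generates $u=M_*d$ for a stable causal filter $M_*=M_*(\Theta)$.

**Definition 2.1.** For $\kappa\ge1$ and $\tau\in[2,\infty]$, the set $\mathcal S(n,\kappa,\tau)$ consists of the stable systems with at most $n$ states that satisfy
$$\|G\|_\infty\le\kappa,\qquad\|F\|_\infty\le\kappa,\qquad\rho(A)\le1-1/\tau.$$

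**Remark:** Every stable system belongs to such a set. We do not impose the minimality and contractibility assumptions of Lale et al. (2020a). If $C=I$, then $1/(1-\rho(A))\le\|F\|_\infty$, so the gain bound already excludes slow modes. For general $C$ it does not.

**Definition 2.2.** Let $\mathcal F_t$ be generated by the agent's random seed and $y_0,\dots,y_{t-1}$. The agent *makes at most $s$ commitments* if there are stopping times $0=\sigma_0\le\sigma_1\le\dots\le\sigma_s\le\sigma_{s+1}=T$ such that
$$u_t=u^{(j)}_t+\sum_{i=\sigma_j}^t\mathcal K^{(j)}_{t,i}\,y_i\qquad\text{for }\sigma_j\le t<\sigma_{j+1},$$
where the arrays $u^{(j)}$ and $\mathcal K^{(j)}$ are $\mathcal F_{\sigma_j}$-measurable.

ExpCommit makes one commitment. Let $\mathcal R_s(T)$ be the infimum of the numbers $S$ for which some agent with at most $s$ commitments has $\Pr(\mathrm{REGRET}(T)>S)\le1/10$ on every system in $\mathcal S(n,\kappa,\tau)$.

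A *polynomial constant* is a number $c(nmp\kappa)^c$ with $c$ absolute. The symbol $\lesssim$ hides a polynomial constant, and $O(\cdot)$ hides an absolute one. Tildes hide powers of $\log T$ and constants independent of $T$ and $\tau$.

Both bounds use the band-pass filter
$$\phi_{\xi,\varepsilon}(q)=\frac{\varepsilon}{1-(1-\varepsilon)\bar\xi q},\qquad \xi\in\mathbb T,\quad0<\varepsilon\le\tfrac12.$$
On $\mathbb T$, its denominator has squared modulus $\varepsilon^2+(1-\varepsilon)|q-\xi|^2$. Direct calculation gives
$$|\phi_{\xi,\varepsilon}|\le\min\Big\{1,\frac{2\varepsilon}{|q-\xi|}\Big\},\qquad|1-\phi_{\xi,\varepsilon}|\le\min\Big\{1,\frac{|q-\xi|}{\varepsilon}\Big\},\qquad\|\phi_{\xi,\varepsilon}\|_2^2\le\varepsilon.\tag{1}$$
Thus $1-\phi_{\xi,\varepsilon}$ is a notch at $\xi$.

## 3 Explore, then Commit Again

The main result is the following.

**Theorem 3.1 (Minimax Regret).** There is an absolute constant $\kappa_0$ with the following property. Fix $n,m,p,s\ge1$ and $\kappa\ge\kappa_0$. As $T\to\infty$, uniformly over $\tau\in[2,\infty]$,
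$$\mathcal R_s(T)=\begin{cases}\tilde\Theta\big(\sqrt T+\min\{\tau,T\}\big),&s<\lceil n/2\rceil,\\[2pt]\tilde\Theta\big(\sqrt T\big),&s\ge\lceil n/2\rceil.\end{cases}$$

This section describes the algorithm that attains both rates. It takes the budget $s$ and an integer resolution $h\ge\sqrt T$. Let $\gamma_0,\gamma,\gamma_1$ be sufficiently large polynomial constants, chosen in that order, and set
$$\eta=\frac1{60n^3\kappa},\quad\Lambda=\frac{8\kappa}\eta,\quad\beta=\frac\gamma h,\quad N=\lceil\gamma h\log^3T\rceil,\quad\theta^2=\gamma_1h\log^4T.$$
Let $\mathbb T_T$ be the set of $2T$-th roots of unity. For a multiset $Z$ of points of $\mathbb T_T$, put $\nu_Z=\prod_{\xi\in Z}(1-\phi_{\xi,\Lambda^3\beta})$. If $N\ge T$ or $\Lambda^3\beta>1/2$, the algorithm plays zero throughout. The lemmas below concern the remaining case.

> **Algorithm 1: NotchCommit**
>
> *Exploration*
> 1. Play independent inputs $u_t\sim\mathcal N(0,I)$ for $t<N$.
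> 2. Select $\hat\Theta\in\mathcal S(n,\kappa,\infty)$ satisfying (2) below.
> 3. Set $\hat M=M_*(\hat\Theta)$ and $\tilde G=\sum_{k<h}(1-k/h)\hat G_kq^k$.
> 4. If $\|\tilde G\|_2^2\le4nmp\kappa^2\beta$, play zero from now on. Otherwise set $Z=\{1,-1\}$.
>
> *Commit and monitor.* Write $\hat d=y-\tilde Gu$. For $t=N,\dots,T-1$:
>
> 5. While fewer than $s-1$ pairs have been added and some $\xi\in\mathbb T_T$ has $\|\phi_{\xi,\Lambda\beta}\nu_Z\hat d\|_{[t]}>3\theta$, add $\xi$ and $\bar\xi$ to $Z$.
> 6. Play $u_t=(\hat M\nu_Z\hat d)_t$.

All filters act on the entire record from time zero. While $Z$ is unchanged, step 6 is a real time-invariant linear feedback. The algorithm therefore makes at most $s$ commitments.

### 3.1 Learning the Input-Output Spectrum

The scalar systems $(a,b,c)$ and $(a,b/2,2c)$ have the same Markov parameters but different noise spectra. We therefore estimate output covariances as well.

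Let $o_t=(y_t,u_t)$, and let $W_k(\Theta)=\mathbb E\,o_{t+k}o_t^\top$ in the steady state under white input. For $0\le k\le2h$, set $\hat W_k=(N-2h)^{-1}\sum_{t<N-2h}o_{t+k}o_t^\top$. The confidence set consists of the systems $\Theta'$ with
$$\Big\|\sum_{k=0}^j\big(\hat W_k-W_k(\Theta')\big)q^k\Big\|_\infty\le\gamma_0\sqrt{\frac{j+1}N}\,\log T\qquad\text{for }0\le j\le2h.\tag{2}$$

**Lemma 3.1.** With probability at least $1-T^{-2}$, the true system satisfies (2) with $\gamma_0/2$ in place of $\gamma_0$.

Step 2 may therefore take the first system satisfying (2) in a fixed countable dense subset of $\mathcal S(n,\kappa,\infty)$. If there is none, it takes the zero system.

### 3.2 System Identification

The model error $E=G-\tilde G$ need not be small at every frequency. However, it can be large only near an eigenvalue. Call an eigenvalue $\lambda$ of $A$ *slow* if $|\lambda|>1-\beta$.

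**Theorem 3.2 (Location of the Model Error).** On the event of Lemma 3.1:

1. $\|G-\hat G\|_2^2+\|\Phi-\hat\Phi\|_2^2\lesssim1/h$.
2. $\|E\|_\infty\le2\kappa$ and $\|E\|_2^2\le\beta$.
3. $\|E(q)\|\le\eta$ for every $q\in\mathbb T$ at distance at least $\beta$ from all eigenvalues of $A$.
4. If the algorithm reaches step 5, then $A$ has at most $\lfloor(n-1)/2\rfloor$ conjugate pairs of non-real slow eigenvalues.

Lemma 3.1 and Theorem 3.2 are proved in Appendix A.

### 3.3 Designing the Controller

The optimal filter is well behaved uniformly over the class, however slow the poles are.

**Lemma 3.2.** For $\Theta,\Theta'\in\mathcal S(n,\kappa,\infty)$, the filter $M_*(\Theta)$ has Hankel rank at most $3n$, and
$$\|M_*(\Theta)\|_\infty\le5n\kappa,\qquad\|M_*(\Theta)-M_*(\Theta')\|_2\lesssim\|G-G'\|_2+\|\Phi-\Phi'\|_2.$$

The proof is in Appendix B. The lemma shows that $\hat Md$ would be a nearly optimal input. The agent only has $\hat d=d+Eu$, and the resulting loop through $E$ can be unstable near a slow eigenvalue. Step 5 detects the growing oscillation and opens the loop in that frequency band.

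## 4 Regret Analysis

Both bounds start from a comparison between regret and the distance to the optimal input. It is proved in Appendix B.

**Lemma 4.1 (Regret Decomposition).** For any agent and any $\Theta\in\mathcal S(n,\kappa,\infty)$, with probability at least $1-T^{-2}$,
$$\mathrm{REGRET}(T)\lesssim\|u-M_*d\|_{[T]}^2+\sqrt T\log T$$
and
$$\|u-M_*d\|_{[T]}^2\lesssim\max\{\mathrm{REGRET}(T),0\}+\sqrt T\log T.$$

### 4.1 Regret of NotchCommit

**Theorem 4.1 (Regret Upper Bound).** Let $\Theta\in\mathcal S(n,\kappa,\tau)$ and $h\ge\sqrt T$. Suppose that $s\ge\lceil n/2\rceil$ or that $h\ge\gamma\tau$. With probability at least $1-1/T$, NotchCommit has $\mathrm{REGRET}(T)\lesssim h\log^4T$.

The proof is in Appendix C. It shows that every alarm in step 5 lies near a slow eigenvalue that has not yet been notched. Each conjugate pair then costs at most one commitment.

### 4.2 Regret with Too Few Commitments

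**Theorem 4.2 (Regret Lower Bound).** There are an absolute constant $\kappa_0$ and a constant $c=c(m,p)$ with the following property. Let $s\ge1$, and suppose that
$$S:=\frac{\min\{\tau,T\}}{(cs)^{cs}\log^sT}\ge\sqrt T\log T.$$
Every agent with at most $s$ commitments has $\Pr(\mathrm{REGRET}(T)>S)\ge1/3$ on some controllable and observable system in $\mathcal S(2s+1,\kappa_0,\tau)$.

The hard systems are built on the scalar system $(A,B,C)=(1/2,1,1)$. Denote its filters by $G_0$, $\Phi_0$ and $M_0$. The coefficient $M_0(0)$ is minus the product of its regulator and Kalman gains, both of which are positive. Hence $M_0\not\equiv0$, and we can fix a closed arc $\mathcal I$ of the open upper half circle on which $M_0$ has no zero. For $\xi\in\mathcal I$, define the resonance
$$E_{\xi,\varepsilon}=\alpha_\xi\,q\,\phi_{\xi,\varepsilon}+\bar\alpha_\xi\,q\,\phi_{\bar\xi,\varepsilon},\qquad\alpha_\xi=\frac4{\xi M_0(\xi)}.\tag{3}$$
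It has two states, bounded height and width $\varepsilon$.

The next lemma says that no linear controller performs well for more than a small set of resonant frequencies. In it, a causal filter is identified with its $\ell\times\ell$ lower triangular Toeplitz matrix.

**Lemma 4.2 (One Controller Fits Few Frequencies).** Let $0<\varepsilon\le1/2$, $\ell\ge\varepsilon^{-1}\log(1/\varepsilon)$ and $S'\ge1$. Let $\mathcal K$ be any lower triangular $\ell\times\ell$ matrix, and let $G'$ be any strictly lower triangular one. Put
$$M_\xi=\big(I-\mathcal K(G'+E_{\xi,\varepsilon})\big)^{-1}\mathcal K.$$
Then the set $\Omega=\{\xi\in\mathcal I:\|M_\xi-M_0\|_F^2\le S'\}$ has arc length $O(\varepsilon S')$.

To prove Theorem 4.2, we give the input an unknown sign and add $s$ resonances of decreasing widths. Learning the sign uses one commitment. Each resonance forces another, and does so before the next one can be located. The proofs are in Appendices D and E.

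**Proof of Theorem 3.1.** For $s\ge\lceil n/2\rceil$, apply Theorem 4.1 with $h=\lceil\sqrt T\rceil$. For smaller $s$, take $h=\lceil\max\{\sqrt T,\gamma\tau\}\rceil$ if $\tau<T$, and play zero otherwise. This gives the upper bounds.

On a system with $C=0$, every agent has regret at least $\sum_{t<T}(z_t^\top Qz_t-\operatorname{Tr}Q)$. By the central limit theorem, this exceeds $\sqrt T$ with probability greater than $1/5$ for large $T$. So $\mathcal R_s(T)\ge\sqrt T$.

Finally, $s<\lceil n/2\rceil$ is equivalent to $n\ge2s+1$. Either Theorem 4.2 applies, or $\min\{\tau,T\}=\tilde O(\sqrt T)$ and the preceding bound suffices. ∎

## 5 Related Works

After Lale et al. (2020a), regret $\tilde O(\sqrt T)$ was obtained for partially observed systems by Simchowitz et al. (2020), Lale et al. (2020b) and Athrey et al. (2023). These bounds depend on decay rates, and the algorithms update their controllers a number of times that grows with $T$. The quadratic perturbation bound of Mania et al. (2019) already indicates that one commitment suffices for a fixed system as $T\to\infty$. This agrees with Theorem 3.1 for fixed $\tau$. Our hard systems depend on the horizon.

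Ziemann and Sandberg (2025) prove local lower bounds of order $\sqrt T$, and Tsiamis et al. (2022) show that the constant can be exponential in the dimension. Lee et al. (2026) give local lower bounds for offline LQG learning. Liu (2026) classifies minimax rates on fixed compact families, using a supervisor that monitors and restarts. The online bounds among these do not limit the number of redesigns. We know of no earlier determination of how many redesigns LQG control requires.

In bandits, Garivier et al. (2016) quantify the loss from committing once. The regret exponent there improves with each additional batch, and order $\log\log T$ batches are needed for the optimal rate (Perchet et al., 2016; Gao et al., 2019). Theorem 3.1 instead has a single threshold, which does not depend on $T$.

Several of our ingredients are borrowed.

- Destabilization by unmodelled resonances is known as spillover (Balas, 1978).
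- Tu et al. (2019) hide a peak at an unknown frequency to bound $\mathcal H_\infty$-norm estimation from below.
- Detecting and notching an oscillation is standard in acoustic feedback suppression (van Waterschoot and Moonen, 2011).
- The parametrization $u=Md$ is that of Youla et al. (1976). Simchowitz et al. (2020) use it with an estimated $d$.
- Fitting low-rank Hankel matrices is standard in finite-time identification (Sarkar et al., 2021).
- Appendix D adapts the classical fact that Toeplitz sections with nonzero winding number have rapidly growing inverses (Böttcher and Grudsky, 2000).

## 6 Conclusion and Future Work

For stable systems of order $n$ and bounded gain, $\lceil n/2\rceil$ commitments give regret $\tilde O(\sqrt T)$, while fewer give nearly linear regret. A known time constant $\tau$ reduces the latter to $\tilde\Theta(\sqrt T+\min\{\tau,T\})$.

The logarithmic factors in our bounds do not match, and we do not give a polynomial-time implementation of step 2. The case of growing order is also open. For $\tau=\infty$, Theorem 4.2 gives regret at least $T^{0.99}$ as long as $s<\lceil n/2\rceil$ and $s$ is at most a small multiple of $\log T/\log\log T$. We do not know whether order $\log T/\log\log T$ commitments suffice for larger $n$.

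# Appendix

Appendix A treats identification. Appendix B treats the optimal filter and the regret decomposition. Appendix C proves the upper bound, and Appendices D and E prove the lower bound. Appendix F collects the technical lemmas.

## A System Identification, Proofs of Lemma 3.1 and Theorem 3.2

### A.1 Proof of Lemma 3.1

By Lemma F.4, we may assume that $o_t$ is stationary, provided we obtain failure probability $T^{-2}(1+2\kappa^2)^{-n/2}$. The spectral density of $o_t$ is
$$W=\begin{pmatrix}\Phi+GG^*&G\\G^*&I\end{pmatrix},\qquad\|W\|_\infty\lesssim1.$$

Fix $j$ and $q\in\mathbb T$. Each entry of $\sum_{k=0}^j(\hat W_k-W_k)q^k$ is a centred quadratic form in $(o_t)$. Its coefficient matrix has squared Frobenius norm $(j+1)/(N-2h)\le2(j+1)/N$.

Apply Lemma F.1(b) to the real and imaginary parts. Take a union bound over the entries, over $j\le2h$, and over the $16h$-th roots of unity. By Bernstein's inequality $\|f'\|_\infty\le(\deg f)\|f\|_\infty$, a polynomial of degree at most $2h$ is bounded on $\mathbb T$ by twice its maximum on these roots. ∎

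### A.2 Proof of Theorem 3.2

*Parts 1 and 2.* Let $D=W(\Theta)-W(\hat\Theta)$. For $k\ge1$ we have $W_k=\binom C0A^{k-1}\mathbb E[x_{t+1}o_t^\top]$, so $D$ has Hankel rank at most $2n$. Both systems satisfy (2), so
$$\Big\|\sum_{k=0}^jD_kq^k\Big\|_\infty\lesssim\sqrt{(j+1)/N}\,\log T\qquad(j\le2h).\tag{4}$$

For $i\le h$, the leading $i\times i$ block section of the Hankel matrix of $D$ has norm at most the left side of (4) with $j=2i-1$. It has rank at most $2n$, and it contains $k$ copies of $D_k$ for each $k\le i$. Hence
$$\sum_{i/2<k\le i}\|D_k\|_F^2\lesssim\frac{\log^2T}N.$$
Sum over dyadic ranges, bound $D_0$ by (4), and bound the terms $k>h$ by Lemma F.3. Since $D_{-k}=D_k^\top$,
$$\|D\|_2^2\lesssim\frac{\log^3T}N+\frac1h\le\frac2h.$$
Part 1 follows from the block form of $W$.

Let $\mathsf F_h$ denote the Fejér mean, so that $\tilde G=\mathsf F_h\hat G$. Fejér means do not increase the sup norm, so $\|E\|_\infty\le2\kappa$. By Lemma F.3,
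$$\|\hat G-\tilde G\|_2^2\le\sum_k\frac kh\|\hat G_k\|_F^2\le\frac{n\kappa^2}h.$$
None of these constants depends on $\gamma$. Thus $\|E\|_2^2\le\gamma/h$ for large $\gamma$.

*Part 3.* Let $\lambda_1,\dots,\lambda_{n'}$ be the eigenvalues of $A$, where $n'\le n$. Write
$$G(q)=\frac{\mathsf P(q)}{\prod_j(1-\lambda_jq)},\qquad\mathcal B(q)=\prod_j\frac{q-\bar\lambda_j}{1-\lambda_jq},$$
where $\mathsf P$ is a matrix polynomial of degree at most $n'$. The function $G/\mathcal B$ is analytic outside the unit disc, including at infinity. By the maximum principle, $\|G\|\le\kappa\max\{1,|\mathcal B|\}$ away from the poles.

Let $q\in\mathbb T$ be at distance at least $\beta$ from the spectrum. The spectrum is closed under conjugation, so $|q-\bar\lambda_j|=|1-\lambda_jq|\ge\beta$. On the disc of radius $\beta/(4n)$ around $q$, we therefore have
$$|\mathcal B|\le\Big(\frac{4n+1}{4n-1}\Big)^n\le2,\qquad\|G\|\le2\kappa.$$
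The Schwarz lemma now gives, for every $q'\in\mathbb T$,
$$\|G(q')-G(q)\|\le\min\Big\{2\kappa,\frac{12n\kappa|q'-q|}\beta\Big\}\le5\kappa\sqrt{\frac{n|q'-q|}\beta}.$$

The Fejér kernel at angle $x$ is at most $\min\{h,\pi^2/(hx^2)\}$. Integrating against it yields
$$\|G(q)-\mathsf F_hG(q)\|=O\big(\kappa\sqrt{n/(h\beta)}\big)\lesssim\gamma^{-1/2}.$$
Also, $\mathsf F_h(G-\hat G)$ is an average of blocks of the partial sums in (4), so its sup norm is $\lesssim\gamma^{-1/2}$. For large $\gamma$, the two errors add up to at most $\eta$.

*Part 4.* Suppose that every eigenvalue is slow. Multiply $\mathcal B$ by a unimodular constant so that $\mathcal B(0)=\prod_j|\lambda_j|$. For an entry $g$ of $G$, the function $\mathcal B\bar g$ on $\mathbb T$ extends analytically to the disc, and $g(0)=0$. Thus $\int\mathcal B|g|^2=0$ with respect to normalized arc length, and
$$\int|g|^2=\int(1-\operatorname{Re}\mathcal B)|g|^2\le\kappa^2\Big(1-\prod_j|\lambda_j|\Big)\le n\kappa^2\beta.$$
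It follows that $\|\tilde G\|_2\le\|G\|_2+\|E\|_2\le2\kappa\sqrt{nmp\beta}$, so the algorithm stops at step 4. If it reaches step 5, at most $n-1$ eigenvalues are slow. ∎

## B Regret Decomposition, Proofs of Lemmas 3.2 and 4.1

### B.1 Proof of Lemma 3.2

Since $A$ is stable, the control and filter Riccati equations have stabilizing solutions $P$ and $\Sigma$. Put
$$K=(I+B^\top PB)^{-1}B^\top PA,\qquad\Sigma_e=C\Sigma C^\top+I,\qquad L=\Sigma C^\top\Sigma_e^{-1}.$$
We use the canonical spectral factorizations (Kailath et al., 2000). The filters
$$H=(I+FAL)\Sigma_e^{1/2},\qquad V=(I+B^\top PB)^{1/2}\big(I+qK(I-qA)^{-1}B\big)$$
satisfy $HH^*=\Phi$ and $V^*V=\Psi:=I+G^*QG$. They and their inverses are stable, causal and of order at most $n$. In particular, $H$ and $V$ have sup norm at most $\sqrt2\kappa$, and their inverses have sup norm at most $1$.

Set $\Xi=V^{-*}G^*Q$ and $\Gamma=\Xi H$. Then $\|\Xi\|_\infty\le1$ and $\|\Gamma\|_\infty\le\sqrt2\kappa$. Every stable causal $M$ can be implemented as $u=M(y-Gu)$, at average cost
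$$\|Q^{1/2}(I+GM)H\|_2^2+\|MH\|_2^2=\|VMH+\Gamma\|_2^2+\|Q^{1/2}H\|_2^2-\|\Gamma\|_2^2.$$
The optimal LQG controller has this form. Therefore $M_*=-V^{-1}\Gamma_+H^{-1}$.

The filter $\Xi$ is anticausal, so for $k\ge1$,
$$\Gamma_k=\Big(\sum_{j\ge0}\Xi_{-j}CA^j\Big)A^kL\Sigma_e^{1/2}.$$
Thus $\Gamma_+$ has order at most $n$, and $M_*$ has order at most $3n$. Lemma F.3 gives $\|M_*\|_\infty\le(2n+1)\sqrt2\kappa\le5n\kappa$.

Finally, $(\Psi M_*+G^*Q)\Phi=V^*\Gamma_-H^*$ is orthogonal to every causal filter. The same holds for $\Theta'$, whose quantities we mark with primes. With $D=M_*-M_*'$,
$$\|D\|_2^2\le\langle\Psi D\Phi,D\rangle=\big\langle(\Psi'M_*'+G'^*Q)\Phi'-(\Psi M_*'+G^*Q)\Phi,\;D\big\rangle.$$
All factors in the first argument have sup norm $\lesssim1$. The right side is therefore $\lesssim(\|G-G'\|_2+\|\Phi-\Phi'\|_2)\|D\|_2$. ∎

### B.2 Proof of Lemma 4.1

Both claims concern only the seed and $d_0,\dots,d_{T-1}$. By Lemma F.4, we may take these values from a stationary process $\bar d=He$, where $(e_t)_{t\in\mathbb Z}$ is standard white noise. Each estimate below is applied with failure probability $T^{-2}(1+2\kappa^2)^{-n/2}/10$.

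Let $\Pi$, $\Pi_-$ and $\Pi_+$ restrict a signal to $[0,T)$, $(-\infty,0)$ and $[T,\infty)$. Set $u=0$ outside $[0,T)$, and define
$$\bar u=M_*\bar d,\qquad\bar y=G\bar u+\bar d,\qquad\Delta=u-\Pi\bar u,$$
$$\iota_1=\Pi M_*\Pi_-\bar d,\qquad\iota_2=\Pi G\Pi_-\bar u,\qquad\iota_3=\Pi G^*\Pi_+Q\bar y.$$
Each $\iota_j$ is a Hankel operator applied to a Gaussian process with spectral density $\lesssim1$. By Lemmas 3.2 and F.3, these operators have Hilbert–Schmidt norm $\lesssim1$. Lemma F.1(a) gives $\|\iota_j\|^2\lesssim\log T$ and $\|\Pi\bar y\|^2\lesssim T$.

We have $\Pi y=\Pi\bar y+\Pi G\Delta-\iota_2$. If $\bar c$ is the total cost of $(\bar y,\bar u)$ on $[0,T)$, then
$$\begin{aligned}\sum_{t<T}c_t={}&\bar c+\|\Delta\|^2+\|Q^{1/2}(\Pi G\Delta-\iota_2)\|^2\\&+2\langle G^*Q\bar y+\bar u,\Delta\rangle-2\langle\iota_3,\Delta\rangle-2\langle Q\bar y,\iota_2\rangle.\end{aligned}\tag{5}$$
Lemma F.1(b) gives $|\bar c-TJ_*|\lesssim\sqrt T\log T$. The last term of (5) obeys the same bound by Cauchy–Schwarz. Also, $2|\langle\iota_3,\Delta\rangle|\le\|\Delta\|^2/4+4\|\iota_3\|^2$.

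It remains to treat the first inner product. Since $G^*Q\bar y+\bar u=V^*\Gamma_-e$, it equals $\sum_te_t^\top(\Upsilon\Delta)_t$ with $\Upsilon=(\Gamma_-)^*V$. The filter $\Upsilon$ is strictly causal and $\|\Upsilon\|_\infty\lesssim1$. Hence $(\Upsilon\Delta)_t$ depends only on the seed and $e_{<t}$. The Gaussian exponential supermartingale gives, for fixed $\lambda,x>0$ and with probability at least $1-2e^{-x}$,
$$\Big|\sum_te_t^\top(\Upsilon\Delta)_t\Big|\le\frac\lambda2\|\Upsilon\Delta\|^2+\frac x\lambda.$$
Take $\lambda=1/(4+4\|\Upsilon\|_\infty^2)$, so that the first term is at most $\|\Delta\|^2/8$.

Up to additive terms $\lesssim\sqrt T\log T$, equation (5) now places the regret between $\|\Delta\|^2/2$ and a polynomial constant times $\|\Delta\|^2$. Both claims follow because $\Pi(u-M_*d)=\Delta+\iota_1$. ∎

## C Regret Upper Bound, Proof of Theorem 4.1

Playing zero has regret at most $\|d\|_{[T]}^2\lesssim T$ with probability at least $1-1/T$. This is enough when $N\ge T$. It is also enough when $\Lambda^3\beta>1/2$, since then $T\le h^2\lesssim1$. Assume from now on that neither holds.

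### C.1 The Noise Event

Split $d=d'+d''$, where $d'$ is generated by the noises before time $N$. Lemma F.1(a) gives $\|d'\|^2+\|u\|_{[N]}^2\lesssim N\log T$. The process $d''$ is independent of the exploration data and has covariance at most $2\kappa^2I$. So, for a causal filter $X$ determined by those data, the same lemma gives
$$\|Xd\|_{[T]}^2\lesssim\big(N\|X\|_\infty^2+T\|X\|_2^2\big)\log T.\tag{6}$$
With total failure probability $T^{-2}$, we may require these bounds for $E\hat M$, $\hat M-M_*$, $M_*$, and all $\phi_{\xi,\Lambda\beta}$ and $\phi_{\xi,\Lambda^3\beta}$ with $\xi\in\mathbb T_T$.

Work on this event and on the events of Lemmas 3.1 and 4.1. Together they have probability at least $1-3T^{-2}\ge1-1/T$. Theorem 3.2, Lemma 3.2, (1) and $T/h\le h$ show that, for large $\gamma_1$,
$$\|E\hat Md\|_{[T]},\ \ \|(\hat M-M_*)d\|_{[T]},\ \ \|\phi_{\xi,\Lambda\beta}d\|_{[T]},\ \ \|\phi_{\xi,\Lambda^3\beta}d\|_{[T]},\ \ \|u-\hat Md\|_{[N]}\ \le\ \theta.\tag{7}$$

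Suppose that the algorithm stops at step 4. Then $\|G\|_2^2\lesssim1/h$. Comparing with the system $(A,0,C)$ in Lemma 3.2 gives $\|M_*\|_2^2\lesssim1/h$. The theorem follows from (6) and Lemma 4.1.

### C.2 The Commit Phases

Suppose that the algorithm reaches step 5. Then the number of non-real slow pairs is at most $\min\{s-1,(n-1)/2\}$. For $s\ge\lceil n/2\rceil$ this is Theorem 3.2(4). For $h\ge\gamma\tau$ no eigenvalue is slow.

Call a slow eigenvalue *covered* if it is within $\Lambda^2\beta$ of $Z$, and *exposed* otherwise. Real slow eigenvalues are covered from the start. Within $\beta$ of a covered eigenvalue, (1) gives $|\nu_Z|\le2/\Lambda$. By Theorem 3.2, for $q\in\mathbb T$,
$$\|\nu_Z(q)E(q)\|\le\eta\quad\text{unless $q$ is within $\beta$ of an exposed eigenvalue.}\tag{8}$$
We also use the following consequence of telescoping and $\|1-\phi_j\|_\infty\le1$, valid for any band-pass filters $\phi_j$:
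$$\Big\|\Big(1-\prod_j(1-\phi_j)\Big)x\Big\|_{[t]}\le\sum_j\|\phi_jx\|_{[t]}.\tag{9}$$

Put $v=u-\hat Md$ and $r=\hat d-d=E\hat Md+Ev$. We prove by induction on $t\ge N$ that
$$\|v\|_{[t]}\le\theta/\eta,\tag{10}$$
and that each addition to $Z$ covers a previously exposed pair. The base case follows from (7). Assume the claim up to time $t$.

**No false alarms.** Let $\xi\in\mathbb T_T$ be farther than $\Lambda^2\beta$ from every exposed eigenvalue. On the exceptional set in (8), we have $|\phi_{\xi,\Lambda\beta}|\le4/\Lambda$. Thus $\|\phi_{\xi,\Lambda\beta}\nu_ZE\|_\infty\le\eta$, and (7) and (10) give
$$\|\phi_{\xi,\Lambda\beta}\nu_Z\hat d\|_{[t]}\le\theta+\theta+\eta\|v\|_{[t]}\le3\theta.$$
So every addition covers an exposed pair. If the budget is exhausted, no exposed pair remains. In either case, the loop in step 5 ends with
$$\|\phi_{\xi,\Lambda\beta}\nu_Z\hat d\|_{[t]}\le3\theta\qquad\text{for all }\xi\in\mathbb T_T.\tag{11}$$
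Moreover $|Z|\le n+1$, and at most $n$ different multisets $Z$ have been used.

**The residual is small.** For each exposed eigenvalue, choose $\xi_j\in\mathbb T_T$ within $2\beta$ of it. This is possible because $\beta\ge\pi/T$. Let $\psi=\prod_j(1-\phi_{\xi_j,\Lambda\beta})$. On the exceptional set in (8), we have $|\psi|\le3/\Lambda$, so $\|\psi\nu_ZE\|_\infty\le\eta$. By (7) and (9)–(11),
$$\|\nu_Zr\|_{[t]}\le\|\psi\nu_Zr\|_{[t]}+\sum_j\|\phi_{\xi_j,\Lambda\beta}\nu_Z(\hat d-d)\|_{[t]}\le2\theta+4n\theta.$$
The filter $E$ is strictly causal and $\|E\|_2\le\sqrt\beta\le\eta$. Hence the next sample satisfies $\|(\nu_Zr)_t\|\le\theta+\eta\|v\|_{[t]}\le2\theta$. For the $Z$ used at time $t$, we obtain
$$\|\nu_Zr\|_{[t+1]}\le(4n+4)\theta.\tag{12}$$

**Closing the induction.** While a given $Z$ is in use, $v$ agrees with $\hat M\big(\nu_Zr-(1-\nu_Z)d\big)$. By (7) and (9), $\|(1-\nu_Z)d\|_{[T]}\le(n+1)\theta$. For each $Z$, apply (12) at the last time up to $t$ at which it was used. This gives
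$$\|v\|_{[t+1]}\le\theta+n\cdot5n\kappa\cdot(5n+5)\theta\le51n^3\kappa\,\theta\le\theta/\eta.$$

So (10) holds at $T$, and $\|u-M_*d\|_{[T]}\le\theta/\eta+\theta$. Lemma 4.1 completes the proof. ∎

## D One Controller Fits Few Frequencies, Proof of Lemma 4.2

Drop $\varepsilon$ from the subscripts. We may assume that $\varepsilon S'$, and hence $\varepsilon$, is smaller than a suitable absolute constant. Otherwise the claim is trivial.

**Choosing two frequencies.** The value $|\phi_\xi(q)|$ depends only on $\bar\xi q$, and $\alpha_\xi$ is bounded on $\mathcal I$. Parseval's identity and (1) give, for every signal $x$,
$$\int_{\mathcal I}\|E_\xi x\|^2\,|d\xi|=O(\varepsilon)\|x\|^2.\tag{13}$$
Let $D_\xi=M_\xi-M_0$, and fix a small absolute constant $\eta_0$. For $\xi'\in\Omega$, apply (13) to the columns of $D_{\xi'}$. By Markov's inequality, the set of $\xi$ with $\|E_\xi D_{\xi'}\|>\eta_0$ has length $O(\varepsilon S')$.

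It follows that the pairs $(\xi,\xi')\in\Omega^2$ violating one of the conditions
$$\|E_\xi D_{\xi'}\|\le\eta_0,\qquad\|E_{\xi'}D_\xi\|\le\eta_0,\qquad|\xi-\xi'|\ge\varepsilon/\eta_0\tag{14}$$
have measure $O(\varepsilon S')|\Omega|$. It suffices to show that no pair in $\Omega^2$ satisfies (14). Suppose that one does.

**An upper bound on an inverse.** Put $U=E_\xi M_{\xi'}$ and $U'=E_{\xi'}M_\xi$. Multiply the resolvent identity
$$M_\xi-M_{\xi'}=M_{\xi'}(E_\xi-E_{\xi'})M_\xi$$
on the left by $E_\xi$ and rearrange. The result is
$$(I-U)(I+E_\xi M_\xi)=I-UU'.$$
By (14), $U$ and $U'$ are within $\eta_0$ of $E_\xi M_0$ and $E_{\xi'}M_0$. By (1) and (14), $\|E_\xi E_{\xi'}\|_\infty=O(\eta_0)$. Hence $\|UU'\|=O(\eta_0)\le1/2$, and
$$\|(I-U)^{-1}\|\le2\big(1+\|E_\xi M_\xi\|\big)=O(\sqrt{S'}).\tag{15}$$

**A lower bound on the same inverse.** Let $X=(1-4\phi_\xi)(1-4\phi_{\bar\xi})$. By (3), $|\alpha_\xi qM_0(q)-4|=O(|q-\xi|)$ on $\mathbb T$. The points $\xi$ and $\bar\xi$ are separated by an absolute constant. So (1) gives $\|1-E_\xi M_0-X\|_\infty=O(\varepsilon)$. As $\ell\times\ell$ matrices, therefore,
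$$I-U=X+Y,\qquad Y\text{ lower triangular},\qquad\|Y\|\le\tfrac14.$$

Put $a=1-\varepsilon$. For a signal $f$, write $\tilde f_t=a^tf_t$. This weighting turns $X(q)$ into $X(aq)$, and it turns $Y$ into $(a^{t-i}Y_{t,i})$. The latter matrix has norm at most $\|Y\|$. Indeed, the matrix polynomial $\zeta\mapsto(\zeta^{t-i}Y_{t,i})$ is unitarily equivalent to $Y$ on $\mathbb T$, and the maximum principle applies.

Since $|1-4\varepsilon-a^4|\le6\varepsilon^2$, we have uniformly on $\mathbb T$
$$1-4\phi_\xi(aq)=\frac{1-4\varepsilon-a^2\bar\xi q}{1-a^2\bar\xi q}=\frac{a^2-\bar\xi q}{1-a^2\bar\xi q}+O(\varepsilon).$$
The same holds for $\bar\xi$. Thus $X(aq)$ is within $1/4$ in sup norm of a Blaschke product $\mathcal B$ that vanishes at $a^2\xi$.

Let $g_t=\sqrt{1-a^4}\,(a\bar\xi)^t$ for $t\ge0$, so that $\|g\|\le\sqrt2$. Then $\tilde g$ is the normalized reproducing kernel of the Hardy space at $a^2\xi$. It is a unit vector orthogonal to the range of the isometry $\mathcal B$.

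Solve $(I-U)f=g$ on $[0,\ell)$ and extend $f$ by zero. The signal $Xf-g$ equals $-Yf$ on $[0,\ell)$. Its norm on $[\ell,\infty)$ is at most $25\|f\|+\sqrt2$. After weighting,
$$\sqrt{\|\tilde f\|^2+1}=\|\mathcal B\tilde f-\tilde g\|\le\tfrac12\|\tilde f\|+a^\ell\big(25\|f\|+\sqrt2\big).$$
Now $\sqrt{x^2+1}-x/2\ge\sqrt3/2$ for all $x$, and $a^\ell\le\varepsilon$. Also, $\|f\|=O(\sqrt{S'})$ by (15). We obtain $\sqrt3/2=O(\varepsilon\sqrt{S'})$, which contradicts the smallness of $\varepsilon S'$. ∎

## E Regret Lower Bound, Proof of Theorem 4.2

Rotate the outputs so that $Q$ is diagonal with $Q_{11}=1$. Our systems use only the first input and the first output. The other outputs are independent noise, which we add to the agent's seed. Lemma 4.1 is applied to the full system, for which $M_*$ has only its $(1,1)$ entry. Below, $u$, $y$, $d$ and $z$ denote first coordinates.

### E.1 The Random System

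Choose large constants $c_1,\dots,c_4$ in that order, and put
$$S_1=c_1s^{c_1}S,\qquad S_2=c_2s^2S_1,\qquad t_0=\lceil c_3S_2\rceil,$$
$$\varepsilon_k=\frac1{c_4s^3t_{k-1}},\qquad t_k=t_{k-1}+\Big\lceil\frac{\log T}{\varepsilon_k}\Big\rceil\qquad(1\le k\le s).$$
Then $2\le t_k/t_{k-1}\le3c_4s^3\log T$. If the constant $c$ in the theorem is large, then $t_s\le\min\{\tau,T\}$. In particular, $1/\varepsilon_k\le\min\{\tau,T\}$ for all $k$.

Take subarcs $\mathcal I_1,\dots,\mathcal I_s$ of $\mathcal I$ whose lengths and mutual distances are at least an absolute constant times $1/s$. Draw $\xi_k$ uniformly from $\mathcal I_k$ and $b$ uniformly from $\{\pm1\}$, all independently. The system consists of the scalar system $(1/2,b,1)$ and $s$ complex states
$$\chi_{k,t+1}=(1-\varepsilon_k)\bar\xi_k\chi_{k,t}+bu_t+w_{k,t}.$$
The real and imaginary parts of $w_{k,t}$ are independent standard normals. State $k$ adds $2\varepsilon_k\operatorname{Re}(\alpha_{\xi_k}\chi_{k,t})$ to the output. Thus
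$$G=b\Big(G_0+\sum_{k=1}^sE_{\xi_k,\varepsilon_k}\Big).$$

The system has $2s+1$ real states, and $G$ has $2s+1$ distinct poles. It is therefore controllable and observable. Its spectral radius is at most $1-1/\tau$.

The input and noise filters of state $k$ are pointwise $O(|\phi_{\xi_k,\varepsilon_k}|+|\phi_{\bar\xi_k,\varepsilon_k}|)$. By (1) and the separation of the arcs, these bounds sum to $O(1+s\sum_k\varepsilon_k)=O(1)$. So $\|G\|_\infty$ and $\|F\|_\infty$ are at most an absolute constant $\kappa_0$.

### E.2 Consequences of Low Regret

By (1), $\|G-bG_0\|_2^2+\|\Phi-\Phi_0\|_2^2=O(\varepsilon_1)$. Lemmas 3.2 and F.1(a) give, with probability at least $1-T^{-2}$,
$$\|(M_*-bM_0)d\|_{[T]}^2\lesssim T\varepsilon_1\log T\le\frac{T\log T}S\le S.$$
Lemma F.1(a) also gives $\|d\|_{[t_k]}^2\le10\kappa_0^2t_k$ for all $k$, except with probability $\sum_ke^{-t_k}\le0.01$.

For a suitable absolute constant $c_0$, let
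$$\mathcal G=\Big\{\|u-bM_0d\|_{[T]}^2\le S_1\ \text{ and }\ \|u\|_{[t_k]}^2\le c_0t_k\text{ for }0\le k\le s\Big\}.$$
For large $c_1$, the two estimates above and Lemma 4.1 imply
$$\Pr(\mathrm{REGRET}(T)\le S)\le\Pr(\mathcal G)+0.03.\tag{16}$$
Probabilities here include the draw of the system.

### E.3 Blocks without a Commitment

Consider the $s+1$ blocks $J_0=[0,t_0)$ and $J_k=[t_{k-1},t_k)$. Let $\mathcal Q_k$ be the event that the controller in force at the start of $J_k$ stays in force throughout $J_k$. At least one $\mathcal Q_k$ occurs.

Let $\mathcal K$ be the gain matrix of that controller, restricted to $J_k\times J_k$. It is determined by the seed and the outputs before $J_k$. Identify filters with their Toeplitz matrices on the block, and set
$$D=(I-\mathcal KG)^{-1}\mathcal K-bM_0,\qquad\mathcal A_k=\{\|D\|_F^2\le S_2\}.$$
On $\mathcal Q_k$, the restriction of $u-bM_0d$ to the block equals $Dz_{J_k}+f$. Both $D$ and $f$ are determined by the system, the seed, the process noise and the earlier measurement noise. They are independent of $z_{J_k}$. For large $c_2$, Lemma F.2 gives
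$$\Pr(\mathcal G\cap\mathcal Q_k\cap\mathcal A_k^c)\le\sqrt{eS_1/S_2}\le\frac1{40s}.\tag{17}$$

**The first block.** Here $\mathcal K$ depends only on the seed. Since $G$ is strictly causal, the diagonal entries of $D$ are $\mathcal K_{t,t}-bM_0(0)$. For large $c_3$ we have $t_0M_0(0)^2>S_2$. The squares of these entries can then sum to at most $S_2$ for only one sign $b$. Hence
$$\Pr(\mathcal A_0)\le\tfrac12.\tag{18}$$

**The later blocks.** Fix $k\ge1$ and put $t=t_{k-1}$. Condition on $b$ and on all $\xi_j$ with $j\ne k$. Apply Lemma 4.2 with gain $b\mathcal K$, with $S'=S_2$, and with $G'=G_0+\sum_{j\ne k}E_{\xi_j,\varepsilon_j}$. It shows that $\mathcal A_k=\{\xi_k\in\Omega\}$ for a set $\Omega$ of length $O(\varepsilon_kS_2)$. This set is a function of the seed and $y_{<t}$.

Modify the agent so that it plays zero from the first time its input energy would exceed $c_0t$. On $\mathcal G$, this changes nothing before time $t$. Let $\mathbb P_\xi$ be the law of $(\text{seed},w_{<t},y_{<t})$ for the modified agent when $\xi_k=\xi$. Let $\mathbb P^\circ$ be the same law with state $k$ disconnected from the output. It does not depend on $\xi$.

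Write $F_\xi$ for the noise filter of state $k$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P^\circ\,\|\,\mathbb P_\xi)=\tfrac12\,\mathbb E^\circ\big\|bE_{\xi,\varepsilon_k}u+F_\xi w_k\big\|_{[t]}^2.$$
The estimate (13) holds for $F_\xi$ by the same proof. The average of this relative entropy over $\xi\in\mathcal I_k$ is therefore $O(s\varepsilon_kt)=O(1/(c_4s^2))$.

Under $\mathbb P^\circ$, the set $\Omega$ is independent of $\xi_k$, so it contains $\xi_k$ with probability $O(s\varepsilon_kS_2)$. For large $c_4$, Pinsker's inequality yields
$$\Pr(\mathcal G\cap\mathcal A_k)\le O(s\varepsilon_kS_2)+O\Big(\frac1{s\sqrt{c_4}}\Big)\le\frac1{20s}.\tag{19}$$

Combining (16)–(19),
$$\Pr(\mathrm{REGRET}(T)\le S)\le0.03+\frac{s+1}{40s}+\frac12+\frac1{20}<\frac23.$$
Some system in the support of the construction therefore has $\Pr(\mathrm{REGRET}(T)>S)\ge1/3$. ∎

## F Technical Lemmas and Theorems

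**Lemma F.1 (Gaussian Quadratic Forms).** Let $X$ be a centred Gaussian vector, possibly in a Hilbert space, with covariance $\Sigma_X$. Let $x\ge1$.

(a) (Laurent and Massart, 2000.) With probability at least $1-e^{-x}$,
$$\|X\|^2\le2\operatorname{Tr}\Sigma_X+3x\|\Sigma_X\|\le5x\operatorname{Tr}\Sigma_X.$$

(b) (Hanson–Wright; see Rudelson and Vershynin, 2013.) In finite dimension, for any matrix $D$, with probability at least $1-2e^{-x}$,
$$|X^\top DX-\mathbb EX^\top DX|=O\big(x\|\Sigma_X\|\|D\|_F\big).$$

**Lemma F.2 (Small Balls).** For a standard Gaussian vector $z$, a matrix $D\ne0$ and a vector $f$,
$$\Pr(\|Dz+f\|^2\le S)\le\frac{\sqrt{eS}}{\|D\|_F}.$$

*Proof.* The probability is at most
$$\sqrt e\,\mathbb E\,e^{-\|Dz+f\|^2/(2S)}\le\sqrt e\,\det(I+D^\top D/S)^{-1/2}.$$
The determinant is at least $\|D\|_F^2/S$. ∎

**Lemma F.3 (Finite Hankel Rank; cf. Glover, 1984).** If a bounded filter $X$ has Hankel rank at most $k$, then
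$$\sum_{j\ge1}j\|X_j\|_F^2\le k\|X\|_\infty^2,\qquad\sum_{j\ge1}\|X_j\|\le2k\|X\|_\infty.$$

*Proof.* The Hankel matrix is a compression of multiplication by $X$, so its norm is at most $\|X\|_\infty$. The first sum is its squared Hilbert–Schmidt norm. The blocks $X_1,X_3,\dots$ form its diagonal, and $X_2,X_4,\dots$ form its superdiagonal. Along each of these, the sum of the block norms is at most the nuclear norm. ∎

**Lemma F.4 (Stationary Start).** Let $\Theta\in\mathcal S(n,\kappa,\infty)$. Consider a finite stretch, starting at time zero, either of $d$ or of $(y,u)$ under white input. Its density when $x_0=0$ is at most $(1+2\kappa^2)^{n/2}$ times its density in the steady state.

*Proof.* Condition on the inputs. When $x_0=0$, the outputs are Gaussian with some covariance $\Sigma_0\succeq I$. A stationary start adds the independent centred Gaussian sequence $CA^tx_0$. This sequence is the image of white noise under the Hankel matrix of $F$, or of $[G\ \ F]$. Its covariance $\Sigma_1$ thus has rank at most $n$ and norm at most $2\kappa^2$. The ratio of the two densities is at most
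$$\Big(\frac{\det(\Sigma_0+\Sigma_1)}{\det\Sigma_0}\Big)^{1/2}\le(1+2\kappa^2)^{n/2}.\qquad∎$$
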